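# Finite State Machines and Reduced Forms of Recurrent Neural Networks – A Characterization and a Sharp Lower Bound for Nonsingular Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network that exactly mimics a reduced, connected finite state machine $\mathcal M$ reduces to $\mathcal M$ on its accessible states. We ask when the *entire* state space of such a network can consist of finitely many classes of equivalent states. For second-order logistic networks with nonsingular recurrent weight matrices, biases and spare output neurons being allowed, this is possible if and only if all idempotent transitions $e,f$ of $\mathcal M$ satisfy $efe=fe$. In particular, no number of neurons suffices for the three-state recognizer of words containing $ab$. If $\mathcal M$ has a cycle of prime length $p$, a nonsingular network with finitely many classes needs at least $p-1$ state neurons. The bound is attained by the counter modulo $p$, which two state neurons can mimic when finiteness is not required. Both obstructions follow from a classification of the hypersurfaces that can separate classes forever.

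## 1 Introduction

Encodings of automata in recurrent neural networks (RNNs) have a long history [2], [11], [12], [19]. A finite state machine (FSM) with $m$ states has a stable encoding in $O(m)$ sigmoid neurons [19]. For binary inputs, $O(\sqrt m)$ neurons suffice if a constant number of steps per symbol is allowed [11], [12], [21]. These results concern the states a network visits after a proper initialization.

Tiňo, Horne, Giles and Collingwood [22] regard an RNN with $L$ state neurons as a state machine on the whole cube $(0,1)^L$. They show that its accessible part reduces to the FSM it mimics, and they approximate regions of equivalent states throughout the cube using a finite vocabulary of test words. They also suggest that loops and cycles of the FSM should yield lower bounds on $L$.

In this contribution we determine how far their reduction extends beyond the accessible part, assuming that the recurrent weight matrices are nonsingular. First (section 5), we classify the hypersurfaces that can remain boundaries between classes under an infinite input. Second (section 6), we derive two obstructions to having finitely many classes: an identity that the FSM must satisfy, and the bound $L\ge p-1$ for a cycle of prime length $p$. They hold for all real nonsingular weights and any number of nonrecurrent neurons, even if finitely many classes are only required to be dense. In section 7, allowing biases and spare outputs, we show that the identity is sufficient and the bound is exact.

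The closest earlier work, besides [22], is that of Kolen [15] and of Blair and Pollack [8], whose examples and experiments show that machines extracted from a network can grow as the resolution increases. Casey [9] proved that a robust network contains the minimal automaton it recognizes, and Anselmi [3] recently certified invariant regions in small trained networks. Albertini and Sontag [1] studied equivalence of states under real-valued linear outputs. Algebraic restrictions are known for cascades [14] and for state-space models [18]. To our knowledge, there was no characterization or sharp size bound for networks with a finite reduced form.

Sections 2 and 3 collect the tools, and section 4 describes the model.

## 2 State Machines

Throughout, $\mathcal M=(X,Y,Q,\delta,\lambda,q_0)$ is an FSM with input set $X$, output set $Y$, next-state function $\delta$ and output function $\lambda:Q\times X\to Y$. We write $q\cdot w$ for the state reached from $q$ on the word $w$. Two states, possibly of different machines, are *equivalent* if they give the same outputs on every word. We assume that $\mathcal M$ is *reduced* (distinct states are inequivalent) and *connected* (all states are accessible from $q_0$).

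A state $q$ lies on a *$w$-cycle of length $n$* if $n$ is the least positive integer with $q\cdot w^n=q$. The maps $q\mapsto q\cdot w$, composed from left to right, form the *transition monoid*. A word $e$ is *idempotent* if $q\cdot ee=q\cdot e$ for all $q$. Our condition on $\mathcal M$ is

$$q\cdot efe=q\cdot fe\quad\text{for all }q\in Q\text{ and all idempotent words }e,f. \tag{1}$$

In section 7 we use the type II theorem [4]. The case we need is due to Birget, Margolis and Rhodes [7].

**Lemma 1:** (Ash, 1991) *Let $T$ be a finite monoid, and let $K$ be its least submonoid such that $aKb\cup bKa\subseteq K$ whenever $aba=a$. There are a finite group $G$ and a submonoid $R\subseteq T\times G$ projecting onto $T$ such that $(t,1)\in R$ implies $t\in K$.*

## 3 Analytic Functions

For a finite family $E$ of real analytic functions on a connected manifold, $\dim E$ denotes the dimension of its rational span modulo constant functions. The family is *independent* if $\dim E$ equals its size. Transcendence degree over $\mathbb R$ is denoted by $\operatorname{td}$.

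**Lemma 2:** (Ax, 1971) *Let $E$ and $s$ be finite families of analytic functions on a connected manifold, and let the Jacobian of $s$ have rank $d$. Then*
$$\operatorname{td}\mathbb R(s,E,\exp E)\ge\dim E+d.$$

Theorem 3 of [5] gives this without $s$, with the Jacobian rank of $E$ in place of $d$. The stated form follows because a function that raises the Jacobian rank also raises the transcendence degree.

We use standard facts about semianalytic sets [6]. Put $U=(0,1)^L$, and let $Z$ be the zero set of a nonzero analytic function on $\mathbb R^L$. Then:

- $U\setminus Z$ has finitely many components.
- $Z\cap U$ is a finite union of connected analytic manifolds, called strata.
- $Z\cap U$ is locally an analytic hypersurface outside a relatively closed semianalytic set of dimension at most $L-2$. Removing that set does not disconnect a connected open subset of $U$.

Let $g(r)=1/(1+\exp(-r))$. A *network function* is a function on $\mathbb R^L$ built from constants and the coordinates $s$ by sums, products and applications of $g$. A *chain* is an independent sequence $h_1,\dots,h_k$ of analytic functions on $\mathbb R^L$ with
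$$h_j\in\mathbb R(s,\exp h_1,\dots,\exp h_{j-1}).$$

Every network function belongs to $\mathbb R(s,\exp h_1,\dots,\exp h_k)$ for some chain. To see this, go through the arguments of $g$ in order of evaluation, appending an argument whenever independence is preserved. Any other argument is a constant plus a rational combination of the present $h_j$. Dividing all $h_j$ by a common denominator then puts its exponential in the field.

## 4 Recurrent Neural Network

We use the second-order network of [22], with biases. It has $L$ state neurons, and an input symbol $x$ acts by
$$\tau_x(s)=g(W_xs+b_x),$$
where $g$ is applied componentwise. For words we put $\tau_{uv}=\tau_v\circ\tau_u$. The output neurons read a hidden nonrecurrent layer of arbitrary size:
$$O_y(s,x)=g\Big(v_y+\sum_kV_{yk}\,g(a_{kx}\cdot s+r_{kx})\Big).$$
There is an output neuron for each $y\in Y$. We also allow *spare* output neurons, standing for symbols that $\mathcal M$ never emits. Our negative results include the networks of [22], which have neither biases nor spare outputs.

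Fix $\Delta\in(0,\frac12]$. The decoded output is $y$ if $O_y>1-\Delta$ and all other output neurons are below $\Delta$. Otherwise it is the *don't know* symbol $*$. This makes the network a state machine with state set $U$. We say that the network

- *mimics* $\mathcal M$ if one of its states is equivalent to $q_0$;
- is *finite* if $U$ consists of finitely many classes of equivalent states;
- is *almost finite* if finitely many classes have a union dense in $U$;
- is *nonsingular* if every $W_x$ is invertible.

In a nonsingular network, each $\tau_x$ is an analytic diffeomorphism of $\mathbb R^L$ onto $U$.

## 5 RNN as a Collection of Dynamical Systems

In this section we fix a nonsingular network and a nonzero network function $\Phi$ with zero set $Z$.

A *flat wall* is a hyperplane in $\mathbb R^L$ of the form
$$s_i=c,\qquad s_i=s_j,\qquad\text{or}\qquad s_i=1-s_j\qquad(i\ne j).$$
A *bent wall* with index pair $(i,j)$, $i\neq j$, is a set $s_i=F(s_j)$, where $F:\mathbb R\to(0,1)$ is analytic and strictly monotone. A wall determines its kind, and a bent wall determines its index pair. By analytic continuation, walls sharing a piece of hypersurface coincide.

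Replacing the equation of a wall by strict inequalities gives its two *sides*. A map *carries* a wall $A$ to a wall $A'$ if the preimages of the sides of $A'$ are the sides of $A$.

**Theorem 1:** *There is $t_0$, depending only on $\Phi$, with the following property. Let $H\subset U$ be a connected analytic hypersurface and $x_1x_2\dots$ an infinite word. Suppose $H_t=\tau_{x_1\dots x_t}(H)\subseteq Z$ for all $t\ge0$. Then, for $t\ge t_0$, $H_t$ lies in a wall $A_t$, and $\tau_{x_{t+1}}$ carries $A_t$ to $A_{t+1}$. Moreover, one of the following holds:*

- *All $A_t$ are flat, and their normal row vectors $n_t$ satisfy $n_{t+1}W_{x_{t+1}}\parallel n_t$.*
- *All $A_t$ are bent, with index pairs $(i_t,j_t)$, and rows $i_{t+1}$ and $j_{t+1}$ of $W_{x_{t+1}}$ have their only nonzero entries in columns $i_t$ and $j_t$ respectively.*

**Proof:** Let $h_1,\dots,h_k$ be a chain for $\Phi$, and put $t_0=k+1$. Regard the coordinates $s^0$ and the vectors
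$$z^t=W_{x_t}s^{t-1}+b_{x_t},\qquad s^t=g(z^t)$$
as functions on $H$. Each $s^t$ has Jacobian rank $L-1$.

*Step 1: equality in Lemma 2.* For a family $E$ on $H$, put $K(E)=\mathbb R(s^0,E,\exp E)$. Call $E$ *tight* if $\operatorname{td}K(E)=\dim E+L-1$. We have:

$(\ast)$ If $E$ is tight and $y\in K(E)$ is analytic, then $E\cup\{y\}$ is tight. If $y$ raises the dimension, then $\exp y$ is transcendental over $K(E)$.

Indeed, if $y$ raises the dimension, both claims follow from Lemma 2. If it does not, $\exp y$ is algebraic over $K(E)$.

Since $\Phi$ vanishes on $H$, there is a least $j\ge0$ such that $s^0,\exp h_1,\dots,\exp h_j$ are algebraically dependent on $H$. The family $E_0=\{h_1,\dots,h_j\}$ is tight. For $j=0$ this is immediate. For $j>0$, restriction to $H$ embeds the field $\mathbb R(s,\exp h_1,\dots,\exp h_{j-1})$, which contains $h_1,\dots,h_j$. Hence $\dim E_0=j$ and $\operatorname{td}K(E_0)=L+j-1$.

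*Step 2: the trajectory satisfies linear relations.* Let $E_t$ consist of $E_0$ and the components of $z^1,\dots,z^t$. Then $E_t\subset K(E_{t-1})$, so every $E_t$ is tight. We claim that
$$\dim E_t\le\dim E_{t-1}+L-1. \tag{2}$$

Suppose not. By $(\ast)$, the components of $s^t$ are algebraically independent over $K(E_{t-1})$. Put $\tilde h_j=h_j(s^t)$. Assume inductively that $s^t,\exp\tilde h_1,\dots,\exp\tilde h_{j-1}$ are algebraically independent over $K(E_{t-1})$. Every nontrivial rational combination of $\tilde h_1,\dots,\tilde h_j$ is a nonconstant rational function of these elements. It therefore lies outside $K(E_{t-1})$, a field containing $E_t$ and the constants. Thus $\tilde h_j$ raises the dimension of the tight family $E_t\cup\{\tilde h_1,\dots,\tilde h_{j-1}\}$, and $(\ast)$ continues the induction. At $j=k$ we find that $\Phi(s^t)$ is not identically zero, contrary to $H_t\subseteq Z$. This proves (2).

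Consequently $\dim E_{k+1}\le k+(k+1)(L-1)<(k+1)L$, so the components of $z^1,\dots,z^{k+1}$ are not independent. Starting from $H_t$, we obtain the same conclusion for any $k+1$ consecutive times.

*Step 3: the minimal relations.* Introduce a variable $S_\alpha$ for each position $\alpha=(t,i)$, and write $s_\alpha=s^t_i$, $z_\alpha=z^t_i$. Let $D_\alpha$ be the affine form in the variables of time $t-1$ that computes $z_\alpha$. For a window of times $[l,r]$, let $I[l,r]$ be the prime ideal of polynomials in its variables that vanish on $H$. An empty window has the zero ideal.

If the components of $z^{l+1},\dots,z^r$ are independent, Lemma 2 gives
$$\operatorname{td}\mathbb R(s^l,\dots,s^r)\ge(r-l+1)L-1,$$
and $I[l,r]$ is principal. Otherwise $\sum m_\alpha z_\alpha=c$ for some integers $m_\alpha$, not all zero. This yields two relations:
$$\sum m_\alpha D_\alpha=c,\qquad\prod\Big(\frac{S_\alpha}{1-S_\alpha}\Big)^{m_\alpha}=\exp c. \tag{3}$$
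The first gives an element of $I[l,r-1]$, nonzero because the weight matrices are invertible. The second, with denominators cleared, gives a nonzero element of $I[l+1,r]$. In particular, $I[l,r]$ is principal whenever one of these two smaller ideals is zero.

By step 2, $I[t,t+k]\ne0$ for every $t$. List the minimal windows with nonzero ideal as $[l_a,r_a]$, $a=1,2,\dots$. Both endpoints increase strictly, and $r_1\le k$. Each $I[l_a,r_a]$ is generated by an irreducible polynomial $P_a$ involving both end times.

The ideal $I[l_a+1,r_{a+1}-1]$ is zero, since its window contains no minimal window. Hence $I[l_a,r_{a+1}-1]$ and $I[l_a+1,r_{a+1}]$ are principal, generated by $P_a$ and $P_{a+1}$ respectively. On the other hand, $I[l_a,r_{a+1}]$ contains two nonproportional irreducible polynomials and is not principal. It therefore supplies a pair of relations (3), of which $P_a$ divides the first and $P_{a+1}$ the second.

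It follows that every $P_a$ is affine and proportional to $\sum m_\alpha D_\alpha-c$, and that the product in (3) is constant on the hyperplane $P_{a+1}=0$. No $S_\alpha$ or $1-S_\alpha$ vanishes identically on this hyperplane, because $0<s_\alpha<1$.

If $P_{a+1}$ involves one variable $S_\alpha$, only $m_\alpha$ can be nonzero. Up to nonzero factors,
$$P_{a+1}=S_\alpha-g(c'),\qquad P_a=D_\alpha-c'. \tag{4}$$

Otherwise every variable is nonconstant on the hyperplane, and we use unique factorization there. If $m_\alpha\ne0$, the factor $S_\alpha$ must be proportional to $S_\beta$ or $1-S_\beta$ for some $\beta\ne\alpha$ with $m_\beta\ne0$. This proportionality is the equation of the hyperplane. So $P_{a+1}$ involves exactly these two positions, and no other $m_\gamma$ is nonzero. The factor $1-S_\alpha$ must be proportional to the remaining one of $S_\beta$ and $1-S_\beta$. This forces $S_\alpha=S_\beta$ or $S_\alpha=1-S_\beta$. Thus, up to nonzero factors and with $\varepsilon=\pm1$,
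$$P_{a+1}=(S_\alpha-\tfrac12)-\varepsilon(S_\beta-\tfrac12),\qquad P_a=D_\alpha-\varepsilon D_\beta. \tag{5}$$

*Step 4: the walls.* By (4) and (5), consecutive minimal windows are shifts of each other by one. They have a common width $d=r_a-l_a$, and $r_2\le t_0$. Since $g-\frac12$ is odd and increasing, the two polynomials in (4), or in (5), have the same sign along any trajectory driven by the given word, whether or not it starts on $H$.

If $d=0$, the equations $P_a=0$, $a\ge2$, define flat walls. Formulas (4) and (5) give the assertions about carrying and normals.

If $d>0$, the minimal relation starting at time $t\ge l_2$ involves two positions, $(t,i_t)$ and $(t+d,j_{t+d})$. Comparing it with the second formula of (5) gives the assertion about rows. For $t\ge r_2$, along any trajectory, $s^{t+d}_{j_{t+d}}$ is therefore a strictly monotone analytic function of $s^t_{j_t}$ alone. Substitution turns the relation into $s_{i_t}=F_t(s_{j_t})$, with $F_t:\mathbb R\to(0,1)$. If $i_t=j_t$, this equation would make a coordinate constant on $H_t$, contradicting minimality of the window. So it defines a bent wall, and the agreement of signs shows that these walls are carried to one another. □

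Informally, a boundary that the outputs can detect forever eventually involves at most two neurons.

For a nonempty word $w$, let $\mathcal A(w)$ be the set of all walls $A_t$, $t\ge t_0$, that arise in Theorem 1, for any $H$ and any infinite word with $x_{t+1}x_{t+2}\dots=www\dots$. The components of $U\setminus\bigcup\mathcal A(w)$ are the *chambers of $w$*. All positive powers of $w$ have the same walls and chambers.

**Theorem 2:** *The set $\mathcal A(w)$ is finite, and $\tau_w$ permutes it by carrying. There is a power $N$ of $(L+1)!$ such that $\tau_w^N$ maps each chamber of $w$ into itself.*

**Proof:** Each wall of $\mathcal A(w)$ meets $U$ and lies in $Z$ by analytic continuation. It contains an $(L-1)$-dimensional stratum of $Z\cap U$, and that stratum determines it. Hence there are finitely many walls. Each chamber contains a component of $U\setminus Z$, so there are finitely many chambers.

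Write $w=xv$. The map $\tau_x$ carries each wall of $\mathcal A(xv)$ to a unique wall of $\mathcal A(vx)$, and this correspondence is injective. Going through all cyclic shifts of $w$ shows that it is bijective. Thus $\tau_w$ permutes the walls and their sides.

Let $\operatorname{med}$ denote the coordinatewise median of three points. Medians commute with monotone functions, so each side of a wall is closed under $\operatorname{med}$.

Suppose that $s,s'\in U$ and that $\tau_x(s),\tau_x(s')$ lie in one chamber of $vx$. Pulling back a path between them gives a path $\gamma$ in $\mathbb R^L$ from $s$ to $s'$ that avoids the walls of $\mathcal A(xv)$. The path $\operatorname{med}(\gamma,s,s')$ has the same properties and stays in $U$. So each letter acts injectively on chambers, and $\tau_w$ permutes the chambers of $w$.

By Theorem 1, the product $W$ of the weight matrices along $w$, last letter first, permutes the normal lines of the flat walls. Choose a sufficiently high power $N$ of $(L+1)!$, divisible by $2\cdot L!$, and put $\tau=\tau_w^N$. Then the orders of $\tau$ on sides and of $W^N$ on normal lines have only prime factors greater than $L+1$. In particular, they are odd.

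*Flat walls.* Suppose $W^N$ moves a normal line. Some power $B$ of it then has an orbit of prime length $p>L+1$, spanned by rational vectors $n_0,\dots,n_{p-1}$. The conditions $n_aB\in\mathbb Rn_{a+1}$, with indices modulo $p$, are rational linear equations in $B$. They have an invertible real solution, hence an invertible rational solution $B_0$.

Now $n_0B_0^p=\mu n_0$ for a rational $\mu\ne0$. The minimal polynomial of $n_0$ under $B_0$ divides $T^p-\mu$ and has degree between $2$ and $L$. Over $\mathbb Q$, however, $T^p-\mu$ is either irreducible or a product of irreducible factors of degrees $1$ and $p-1$. This contradicts $p-1>L$.

So $\tau$ carries flat walls to parallel ones. The sides of parallel walls form two chains under inclusion, and taking preimages preserves inclusion. The resulting permutation has order at most two. Its order is odd, so it is trivial.

*Bent walls.* Let $J$ be the set of indices occurring in bent walls of $\mathcal A(w)$. By Theorem 1, for each $j\in J$ there is $j'\in J$ such that $\tau_w(s)_{j'}$ is a strictly monotone function of $s_j$ alone. The index $j'$ is unique by nonsingularity, and $j\mapsto j'$ is a permutation. As $2\cdot L!$ divides $N$,
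$$\tau(s)_j=\psi_j(s_j)\qquad(j\in J)$$
with each $\psi_j:\mathbb R\to(0,1)$ strictly increasing.

Thus $\tau$ carries a wall $s_i=F(s_j)$ to a wall $s_i=\hat F(s_j)$ with $\psi_i\circ F=\hat F\circ\psi_j$. Take a fixed point $r$ of $\psi_j$. By analyticity, the walls with index pair $(i,j)$ are totally ordered by the values of $F$ immediately to the right of $r$. The map $F\mapsto\hat F$ preserves this finite order, so it is the identity. The sides are fixed too, since $\tau$ has odd order on them.

*Chambers.* Let $s$ lie in a chamber. For some $n\ge1$ there is a path $\gamma$ in that chamber from $s$ to $\tau^n(s)$. Since $\tau$ fixes all sides, $\operatorname{med}(\gamma,s,\tau(s))$ is a path in $U$ avoiding all walls. It leads from $s$ to
$$s^*=\operatorname{med}(\tau^n(s),s,\tau(s)).$$
Orbits of $\psi_j$ are monotone, so $s^*_j=\tau(s)_j$ for $j\in J$. The segment from $s^*$ to $\tau(s)$ therefore meets no bent wall, and by convexity it meets no flat wall. Hence $s$ and $\tau(s)$ lie in the same chamber. □

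## 6 RNN as a State Machine

We continue to assume nonsingularity. Let $\Phi_n$ be the product of those functions
$$O_y(\tau_u(s),x)-\theta,\qquad|u|<n,\quad\theta\in\{\Delta,1-\Delta\},$$
that are not identically zero, taken over all inputs $x$ and output neurons $y$. Responses to words of length at most $n$ are locally constant where $\Phi_n\ne0$.

Call a state *generic* if it is a zero of no $\Phi_n$. Generic states are dense by Baire's theorem. Each $\tau_u$ is an open map, so composition with it takes nonzero analytic functions to nonzero ones. Consequently $\tau_u$ maps generic states to generic states, and words act on the set $\mathcal C$ of classes that contain generic states.

**Lemma 3:** *Suppose the network is nonsingular and almost finite. Then $\mathcal C$ is finite. For some $n$, with $Z$ the zero set of $\Phi_n$, there is a locally constant map $\kappa:U\setminus Z\to\mathcal C$ that assigns to each generic state its class. If the network mimics $\mathcal M$, every state of $\mathcal M$ is equivalent to a member of $\mathcal C$.*

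**Proof:** Take finitely many classes with dense union, and choose $n$ so that words of length at most $n$ distinguish them. Each component of $U\setminus Z$ meets exactly one of them, which is then dense in that component. The response to any fixed word is constant near a generic state, so the generic states of the component belong to this class. This defines $\kappa$ and shows that $\mathcal C$ is finite.

Outputs other than $*$ are defined by strict inequalities. For each length, all states sufficiently near a state equivalent to $q_0$ therefore agree with $q_0$ up to that length. Since $\mathcal C$ is finite, one of its members agrees with $q_0$ on all words. Connectedness of $\mathcal M$ finishes the proof. □

We apply section 5 to $\Phi=\Phi_n$. When the network mimics $\mathcal M$, we identify $Q$ with a subset of $\mathcal C$.

**Lemma 4:** *Under the assumptions of Lemma 3, let $e,f$ be nonempty words acting idempotently on $\mathcal C$. Then $\chi(s)=\kappa(s)\cdot fe$ takes only one value on each chamber of $e$.*

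**Proof:** Consider a small neighborhood divided into two halves by a connected hypersurface $H$ that coincides there with $Z$. Suppose $\chi$ differs on the two halves. By the facts in section 3, it suffices to show that $H$ lies in a wall of $\mathcal A(e)$.

Let $u$ be a prefix of $f^jeee\dots$, where $j\ge1$. It can be extended to a word acting as $fe$, so $\kappa(\tau_u(s'))$ determines $\chi(s')$ for generic $s'$. If $\tau_u(s)\notin Z$ for some $s\in H$, then $\chi$ would be constant on generic states near $s$. Hence $\tau_u(H)\subseteq Z$.

Theorem 1 thus applies to $H$ with both $fff\dots$ and $f^jeee\dots$. Take $j\ge t_0$ divisible by the order of $\tau_f$ on $\mathcal A(f)$. Then $\tau_f^j(H)$ lies in a wall of $\mathcal A(f)$ and in a wall of $\mathcal A(e)$. These must be the same wall $A$. Since $\tau_f^j$ carries $A$ to itself, $H\subseteq A$. □

**Theorem 3:** *Suppose a nonsingular, almost finite network with $L$ state neurons mimics a reduced, connected FSM $\mathcal M$. Then*

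- *$\mathcal M$ satisfies (1);*
- *if $\mathcal M$ has a $w$-cycle whose length is divisible by a prime $p$, then $L\ge p-1$.*

**Proof:** Condition (1) is trivial if $e$ or $f$ is empty. Otherwise replace them by powers that act idempotently on $\mathcal C$. This does not change their action on $Q$. Take a generic state $s$ equivalent to $q$. By Theorem 2, $s$ and $\tau_e^N(s)$ lie in one chamber of $e$. Lemma 4 gives
$$q\cdot fe=q\cdot e^Nfe=q\cdot efe.$$

Now let $q$ lie on a $w$-cycle, and let $e$ be a positive power of $w$ acting idempotently on $\mathcal C$. It permutes the cycle, so it fixes each state of the cycle. Theorem 2 for $w$ and Lemma 4 with $f=e$ give $q\cdot w^N=q$. The length of the cycle therefore divides a power of $(L+1)!$. □

The failure of almost finiteness has a direct meaning for tests with a finite vocabulary.

**Corollary 1:** *Suppose a nonsingular network mimics $\mathcal M$ and one of the conclusions of Theorem 3 fails. For every $n$ there are two nonempty open sets of network states that give the same responses to all words of length at most $n$, and different responses to some longer word.*

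**Proof:** The complement of the zeros of $\Phi_n$ in $U$ has finitely many components. Since the network is not almost finite, one component contains two inequivalent generic states. Take small neighborhoods of them. □

### 6.1 Examples

The recognizer of words containing $ab$ has states $1,2,3$. The symbol $a$ sends $1$ to $2$, the symbol $b$ sends $2$ to $3$, and all other transitions are loops. Both symbols are idempotent, but
$$1\cdot aba=3,\qquad1\cdot ba=2.$$
Corollary 1 applies to every nonsingular network that mimics this machine, whatever its size.

The weights alone can also exclude finiteness. Section 8 of [22] reports a trained network with
$$W_a=\begin{pmatrix}8.61&-3.96\\-3.08&5.17\end{pmatrix}$$
and two attractive fixed points giving different outputs. Restrict its input set to $\{a\}$. None of the vectors $(1,0),(0,1),(1,1),(1,-1)$ is sent by $W_a$ to a multiple of one of them, so $\mathcal A(a)$ is empty. If the network were almost finite, Lemma 4 would make all generic states equivalent after sufficiently many $a$'s. The two fixed points rule this out.

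## 7 RNN with a Finite Reduced Form

A *register* is a finite set of bits with given initial values. On input $x$, bit $i$ either copies the old value of a bit $\pi_x(i)$ or is overwritten by a constant. The choice and the constant depend only on $x$ and $i$, and $\pi_x$ is defined on all bits. The register *represents* $\mathcal M$ if its contents after each word $w$ determine $q_0\cdot w$.

**Lemma 5:** *If a register with $L$ bits represents $\mathcal M$, then a finite network with $L$ state neurons mimics $\mathcal M$. The network is nonsingular if every $\pi_x$ is a permutation.*

**Proof:** We use the familiar bistable neuron (see, for example, [14]). The increasing map $r\mapsto g(8(r-\frac12))$ has fixed points $c$ and $1-c$ with $0<c<\frac12$. It preserves the *low* interval $(0,c)$, the *middle* interval $[c,1-c]$ and the *high* interval $(1-c,1)$. Put
$$\tau_x(s)_i=g\big(8(s_{\pi_x(i)}-\tfrac12)+d_{xi}\big),$$
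with $d_{xi}=0$ for copying, $8$ for writing $1$, and $-8$ for writing $0$. Since $g(4)>1-c$ and $g(-4)<c$, writing always produces a high or low value. Thus $\tau_x$ maps each of the $3^L$ product boxes into one box. On boxes without a middle coordinate it simulates the register.

The function $\beta(r)=g(r)+g(1-r)$ is strictly decreasing in $|r-\frac12|$. For each $i$ add two identical spare output neurons
$$g\big(\beta(s_i)-\beta(c)+g^{-1}(\Delta)\big).$$
They are below $\Delta$ exactly when $s_i$ is low or high. The decoded output is therefore $*$ on every box with a middle coordinate.

The remaining boxes have disjoint closures. By uniform approximation [10], the ordinary output neurons can give a prescribed symbol on each of them, for each $x$. Here we use separate hidden neurons for each input symbol and make their contributions negligible under other symbols by large negative biases. Prescribe the outputs of $\mathcal M$ on accessible register contents and arbitrary outputs on the rest. All states in any one box are then equivalent. □

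Without nonsingularity, every $m$-state FSM is mimicked by a finite network with $2^m$ state neurons. For each subset of $Q$, store whether it contains the current state. Every update copies the bit of the preimage subset. This is the update graph idea of Rivest and Schapire [20], used in networks by Mozer and Bachrach [17].

To obtain permutations, we use a path argument of a kind familiar from the locality theory of band varieties [13].

**Lemma 6:** *If $\mathcal M$ satisfies (1), it is represented by a register in which every $\pi_x$ is a permutation.*

**Proof:** By (1), $fefe=fe$, so the idempotents of the transition monoid form a submonoid. If $aba=a$ and $e$ is idempotent, then $ab$ and $ba$ are idempotent, and
$$(aeb)^2=a(bae)^2b=aeb,\qquad(bea)^2=b(eab)^2a=bea.$$
The submonoid $K$ of Lemma 1 therefore consists of idempotents. For each $x$, choose $\gamma(x)\in G$ related by $R$ to the transition of $x$. This gives a homomorphism $\gamma:X^*\to G$ such that every word with $\gamma(w)=1$ is idempotent.

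Consider the graph on $G$ with an edge $(h,x)$ from $h$ to $h\gamma(x)$. Write $[\rho]$ for the transition of $\mathcal M$ induced by the label of a path $\rho$. Closed paths induce idempotents. Fix $\rho$, and consider paths that end at its start and use only its edges.

- *For each such path $\sigma$ there is a path $\sigma'$ from its end to its start, using only edges of $\rho$, with $[\sigma'\sigma\rho]=[\rho]$.* If $\sigma$ is one edge $\epsilon$, write $\rho=\rho_1\epsilon\rho_2$. The path $\rho_1\epsilon$ is closed, so $\sigma'=\rho_1$ works. If $\sigma=\epsilon\sigma_0$, apply the one-edge case to $\sigma_0\rho$ and induction to $\sigma_0$, and concatenate the return paths.
- *If $\sigma$ is closed, then $[\sigma\rho]=[\rho]$.* Indeed, (1) gives $[\sigma\rho]=[\sigma\sigma'\sigma\rho]=[\sigma'\sigma\rho]=[\rho]$.
- *If $\sigma_1,\sigma_2$ have the same start, then $[\sigma_1\rho]=[\sigma_2\rho]$.* We have $[\sigma_2\rho]=[\sigma_2\sigma_1'\sigma_1\rho]$, and the preceding item, applied to $\sigma_1\rho$, removes the closed path $\sigma_2\sigma_1'$.

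List the distinct edges of a path from $1$ as $\epsilon_1,\dots,\epsilon_r$, in order of last occurrence. The path factors as $\sigma_1\epsilon_1\dots\sigma_r\epsilon_r$, where $\sigma_i$ uses only $\epsilon_i,\dots,\epsilon_r$. By the last item, the $\sigma_i$ can be exchanged one at a time for those of any other path from $1$ with the same list. Hence this list determines $q_0\cdot w$, where $w$ is the label.

The list is determined by bits $B(\epsilon,\epsilon')$ recording that $\epsilon$ has occurred and that $\epsilon'$ has not occurred after the last $\epsilon$. Traversing an edge $\eta$ sets every $B(\eta,\epsilon')$, clears $B(\epsilon,\eta)$ for $\epsilon\ne\eta$, and leaves the other bits unchanged.

The group acts on edges by left translation. After $w$, let register bit $(\epsilon,\epsilon')$ hold $B(\gamma(w)\epsilon,\gamma(w)\epsilon')$. On input $x$, put $\eta_x=(\gamma(x)^{-1},x)$. The new value of this bit is $1$ if $\epsilon=\eta_x$, and $0$ if $\epsilon'=\eta_x\ne\epsilon$. Otherwise it is the old bit $(\gamma(x)\epsilon,\gamma(x)\epsilon')$.

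Finally, for each $h\in G$ add a bit recording whether $\gamma(w)h=1$. It copies the old bit $\gamma(x)h$. These bits determine $\gamma(w)$, so the register determines the list. Each $\pi_x$ is translation by $\gamma(x)$, which is a permutation. □

**Theorem 4:** *For a reduced, connected FSM $\mathcal M$ and networks as in section 4, the following are equivalent:*

- *$\mathcal M$ is mimicked by a nonsingular finite network;*
- *$\mathcal M$ is mimicked by a nonsingular almost finite network;*
- *$\mathcal M$ satisfies (1).*

**Proof:** The first statement implies the second. Theorem 3 gives the third, and Lemmas 5 and 6 lead back to the first. □

The *counter modulo $p$* has one input symbol, which permutes its $p$ states cyclically, and it outputs its current state.

**Theorem 5:** *For every prime $p$, the least number of state neurons in a nonsingular finite network mimicking the counter modulo $p$ is exactly $p-1$. Without finiteness, a nonsingular network with two state neurons suffices.*

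**Proof:** The lower bound is Theorem 3. For the upper bound, consider any FSM with states $0,\dots,L$ that outputs its current state and whose input symbols act as permutations. For $s,z\in\mathbb R^L$, use the conventions $s_0=g(-1)$, $s_{L+1}=g(1)$, $z_0=-1$, $z_{L+1}=1$, and put
$$\xi_j(s)=\frac{s_{j+1}-s_j}{g(1)-g(-1)},\qquad\eta_j(z)=\frac{z_{j+1}-z_j}{2},\qquad j=0,\dots,L.$$
Both $\xi$ and $\eta$ are affine bijections onto the vectors in $\mathbb R^{L+1}$ with sum $1$. The equations $\eta_{j\cdot x}(z)=\xi_j(s)$ therefore define an invertible affine map $z=W_xs+b_x$. Since $g$ is increasing,
$$\operatorname{sign}\xi_{j\cdot x}(\tau_x(s))=\operatorname{sign}\xi_j(s).$$

Take output neurons
$$O_j=g\big(V(g(\xi_j(s))-\tfrac12)+g^{-1}(\Delta)\big),$$
with $V>0$ so large that $\xi_j\ge1$ implies $O_j>1-\Delta$. The decoded output is $j$ exactly when $\xi_k<0$ for all $k\ne j$. The signs of $\xi$ thus determine all future outputs, and the network is finite. States with output $q_0$ exist near the point where $\xi_{q_0}=1$ and all other $\xi_k=0$, which lies in $U$. They are equivalent to $q_0$.

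For the last assertion, identify $\mathbb R^2$ with $\mathbb C$. Let $T_\varepsilon(\zeta)=\tanh(\varepsilon\zeta)/\varepsilon$, with $\tanh$ applied to each real coordinate and $T_0$ the identity. At $\varepsilon=0$, the equation $(\mu T_\varepsilon)^p(1)=1$ reads $\mu^p=1$ and has the simple root $\exp(2\pi i/p)$. By the implicit function theorem, for small $\varepsilon>0$ some nearby $\mu$ gives an orbit of exact period $p$.

In the coordinates $s=g(2\varepsilon\zeta)$, the map is $s\mapsto g(2\mu(2s-\mathbf 1))$, where $\mathbf 1=(1,1)$. This is a nonsingular two-neuron network. Its hidden layer can assign the required outputs to the $p$ points of the orbit. □

## 8 Discussion

For nonsingular logistic networks, mimicking an FSM and having a finite reduced form are very different requirements. The second is decided by the transition monoid, so it can be checked from the state transition diagram. It fails for a three-state machine at every network size. For the counter modulo a prime $p$, it changes the number of state neurons needed from at most two to exactly $p-1$. In this setting cycles do provide the kind of lower bound proposed in [22].

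Theorem 1 is the source of both obstructions. Its two-variable conclusion resembles the description of invariant varieties of coordinatewise polynomial maps by Medvedev and Scanlon [16]. The counting in its first two steps follows the predimension method for exponential fields [23].

Our lower bounds concern the whole state space and do not restrict mimicking from a chosen initial state. The constructions use exact weights, and we make no claim about their tolerance to noise. For singular weights, $2^m$ state neurons always give a finite network mimicking an $m$-state FSM. We do not know whether a polynomial number suffices when $\Delta<\frac12$.
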